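\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}

\title{A Worst Function for Randomized Fast Subspace Descent\\ on Two- and Three-Dimensional Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized fast subspace descent (RFASD) minimizes Nesterov's ``worst'' function at nearly linear cost by means of a multilevel space decomposition. We determine how much a decomposition can achieve for quadratic functions whose Hessian couples neighboring points of a grid in dimension $d=2$ or $3$. Let the grid have $N$ points and let the condition number be at most $\kappa$, where $2\le\kappa\le N^{2/d}$. Charge $s+m^p$ for a correction in an $m$-dimensional subspace supported on $s$ points, where $p>d/(d-1)$. With the best decomposition and sampling for each Hessian, the worst-case cost of halving the expected optimality gap is $\Theta(N\kappa^{(d-1-d/p)/2})$. If the subspaces are one-dimensional, it is $\Theta(N\sqrt\kappa)$ for $d=2$, and for $d=3$ it is within a factor $O(\log^3\kappa)$ of the bound $N\kappa$ for plain coordinate descent. We also find the corresponding trade-off between the stability constant and the cost of an epoch. Up to a logarithm of the number of subspaces, the lower bound holds for exact corrections made in any order. The hard function consists of copies of Nesterov's function mixed at all scales by local rotations. The bounds concern this cost model and not arbitrary algorithms.
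\end{abstract}

\section{Introduction}
We study the quadratic minimization problem
\begin{equation}\label{eq:min}
\min_{x\in\R^N} f(x),\qquad f(x)=\tfrac12(Ax,x)-(b,x),
\end{equation}
where $A$ is sparse, symmetric and positive definite, with condition number at most $\kappa$. When $A$ has boundedly many nonzeros per row, randomized coordinate descent (RCD) \cite{Nes12} halves the expected optimality gap in $O(N\kappa)$ operations. Subspace correction methods \cite{Xu} try to remove the factor $\kappa$ by replacing the coordinates with better subspaces.

In \cite{CHW}, Chen, Hu and Wu introduced randomized fast subspace descent (RFASD). It uses a possibly redundant decomposition $\R^N=\cV_1+\dots+\cV_J$ with the following property.
\begin{itemize}
\item (SD) Every $v$ can be written as $v=\sum_i v_i$ with $v_i\in\cV_i$ and $\sum_i\|v_i\|_A^2\le C_A\|v\|_A^2$.
\end{itemize}
Their analysis covers smooth convex functions. For \eqref{eq:min} it gives the contraction factor $1-1/(JC_A)$ per step. Related rates are due to Griebel and Oswald \cite{GO} for linear problems and to Jiang, Park and Xu \cite{JPX} for more general convex problems. For Nesterov's ``worst'' function \cite{Nes04}, whose Hessian is tridiagonal, a multilevel decomposition into one-dimensional subspaces gives the cost $O(N\log N)$ in \cite{CHW}. The design of such a decomposition for a given matrix is left open there. We ask how good the best decomposition can be.

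Most lower bounds for methods of this kind fix the subspaces. For example, Sun and Ye \cite{SY} treat cyclic coordinate descent, and Kovalev et al.\ \cite{KGGR} treat importance sampling for RCD. The latter paper also shows that eigenvector directions give a rate independent of $\kappa$. A bound over all decompositions must therefore charge for the supports of the subspaces. The classical bounds of Hoffman, Martin and Rose \cite{HMR} on grids concern exact elimination.

The closest work that we know is by Kelner, Koehler, Meka and Rohatgi \cite{KKMR}, on sparse regression. A factorization $A^{-1}\approx SS^\intercal$ there plays the role of a decomposition into the columns of $S$. They find sparse factors when the graph of $A$ has small treewidth. On every graph of treewidth $t$, they also construct a polynomially conditioned matrix for which the preconditioned Lasso needs $\Omega(t^{1/20})$ samples, whatever $S$ is used. That result does not determine the cost of subspace descent or its dependence on $\kappa$.

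We determine this cost for matrices with a $9$-point or $27$-point pattern and arbitrary coefficients on a grid with $N=n^d$ points, $d\in\{2,3\}$. A correction is charged the size of the support of its subspace, plus the local cost $(\dim\cV_i)^p$ used in \cite{CHW}. Let $d/(d-1)<p<\infty$ and $1\le K\le\kappa$. For the worst matrix, the cheapest decomposition with $C_A\le K$ costs
\begin{equation}\label{eq:intro}
\Theta\Big(N\min\big\{n,\sqrt{\kappa/K}\big\}^{\,d-1-d/p}\Big)
\end{equation}
per epoch. The value at $K=1$ is also the best worst-case cost of RFASD, over all decompositions, sampling probabilities and symmetric local solvers that give descent. One-dimensional subspaces correspond to $p=\infty$. In that case the same formula holds, except that our lower bound loses the cube of a logarithm when $d=3$. Thus, on a three-dimensional grid with $\kappa\le n^2$, no choice of search directions improves the worst-case bound of RCD by more than $O(\log^3\kappa)$.

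The upper bound in \eqref{eq:intro} combines two classical tools, a quadratic partition of unity \cite{Simon} and nested dissection \cite{George}. The main work is the lower bound. We replace the differences in Nesterov's function by
\[
\sum_t\|x_t-U_tx_{t-1}\|^2,
\]
where $x_t$ is a slice of the grid and $U_t$ rotates pairs of neighboring coordinates. This form is familiar from Kitaev's circuit Hamiltonian \cite{KSV}. An orthogonal change of variables turns it into independent copies of Nesterov's chain, so it has a large kernel. We schedule the rotations so that a vector which varies slowly along the chain must spread across the slices, at every length scale. The spreading comes from Kashin's theorem \cite{Kashin} and a tensor product argument of Indyk and Szarek \cite{IS}.

Section~\ref{sec:setting} specifies the matrices, the methods and the cost. Section~\ref{sec:worst} constructs the hard function. Section~\ref{sec:analysis} proves the lower and upper bounds, including a bound for permuted, cyclic and greedy orders. Section~\ref{sec:concl} lists the remaining questions.

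\section{Subspace Descent and Its Cost}\label{sec:setting}
This section fixes the class of problems and the model in which the bounds are proved.

\subsection{Problem setting}
Let $d\in\{2,3\}$, $\Omega=\{1,\dots,n\}^d$ and $N=n^d$. We write $\cA(n,\kappa)$ for the set of symmetric matrices indexed by $\Omega$ such that
\[
\kappa^{-1}I\preceq A\preceq I,\qquad A_{uu'}=0\ \text{ whenever } |u-u'|_\infty>1 .
\]
The Euclidean norm is $\|\cdot\|$, and $(x,y)_A=(Ax,y)$. If $x^*$ solves \eqref{eq:min}, then $f(x)-f(x^*)=\frac12\|x-x^*\|_A^2$.

A \emph{decomposition} is a finite list of nonzero subspaces $\cV_1,\dots,\cV_J$ with sum $\R^\Omega$. It may depend on $A$ in any way, and repetitions are allowed. Let $n_i=\dim\cV_i$, let $P_i$ be the $A$-orthogonal projection onto $\cV_i$, and let $C_A$ be the least constant in (SD). We use $\preceq_A$ for the order on $A$-self-adjoint operators. Applying the Cauchy--Schwarz inequality to $\|v\|_A^2=\sum_i(P_iv,v_i)_A$ gives the standard estimate
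\begin{equation}\label{eq:lions}
C_A\sum_iP_i\succeq_A I .
\end{equation}

\subsection{Randomized fast subspace descent}
We consider the iteration
\begin{equation}\label{eq:rfasd}
x^{k+1}=x^k-B_{i_k}\nabla f(x^k),
\end{equation}
where the indices are independent and $i_k=i$ with probability $\pi_i$. The only assumption on the local solvers is the following.
\begin{itemize}
\item (D) Descent: $B_i$ is symmetric positive semidefinite with range in $\cV_i$, and $f(x-B_i\nabla f(x))\le f(x)$ for all $x$.
\end{itemize}
This covers the algorithm of \cite{CHW} with any fixed preconditioning norm and local matrices, provided that the step sizes give descent. Under (D), the operator $B_iA=P_iB_iAP_i$ is $A$-self-adjoint and $\|I-B_iA\|_A\le1$. Hence
\begin{equation}\label{eq:local}
0\preceq_A B_iA\preceq_A 2P_i .
\end{equation}
For exact corrections, $B_iA=P_i$, and uniform sampling, \cite[Theorem 3.4]{CHW} states that
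\begin{equation}\label{eq:chw}
\mathbb E f(x^k)-f(x^*)\le\Big(1-\frac1{JC_A}\Big)^k\big(f(x^0)-f(x^*)\big).
\end{equation}

\subsection{Cost of a correction}
For a subspace $\cU$, let $s(\cU)$ be the number of grid points at which some vector of $\cU$ is nonzero. These points need not be close to each other. Fix $p$ with $d/(d-1)<p\le\infty$ and put $s_i=s(\cV_i)$. The cost of a correction in $\cV_i$ and the cost of an epoch are
\[
c_i=\begin{cases}s_i+n_i^p,&p<\infty,\\ s_in_i,&p=\infty,\end{cases}
\qquad\qquad W=\sum_{i=1}^Jc_i .
\]
The term $n_i^p$ is the cost assigned to a step in the sparse case of \cite{CHW}. The term $s_i$ pays for reading the residual and updating the iterate. With this term, the multilevel decomposition in \cite{CHW} has $W=O(N\log N)$.

The case $p=\infty$ describes a basis stored as a dense $s_i\times n_i$ array. For one-dimensional subspaces all these costs agree within a factor two, so the bounds for $p=\infty$ apply to them. Finding the decomposition is free. Implementations that share work between subspaces, such as a recursive V-cycle, can cost less than $W$ and lie outside this model.

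Throughout, we set
\[
\sigma=d-1-d/p\in(0,2],
\]
with $1/\infty=0$. Since $s_i\le c_i$, and $n_i\le c_i^{1/p}$ for finite $p$, in all cases
\begin{equation}\label{eq:young}
n_i\,s_i^{(1+\sigma)/d}=n_i\,s_i^{1-1/p}\le c_i .
\end{equation}
Constants hidden in $\lesssim$, $O$ and $\Theta$ depend only on $d$, $p$ and, in Section~\ref{sec:worst}, an exponent $\tau$. We write $\log$ for $\log_2$.

\section{A Twisted Worst Function}\label{sec:worst}
In this section we build the hard matrix. We first find a few bases in which no vector is simultaneously sparse. We then arrange for a chain of rotations to visit these bases at every scale, and show that sparse vectors have little weight on the resulting kernel.

\subsection{Incompatible bases}
Let $R=2^\ell$ and $X=\{1,\dots,R\}^{d-1}$. A \emph{layer} is an orthogonal matrix on $\R^X$ that is block diagonal with blocks of size one or two, each block of size two acting on adjacent points of $X$. A \emph{word} is a finite sequence $U_1,\dots,U_k$ of layers, and its product is $U_k\cdots U_1$. We use two known facts.
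\begin{itemize}
\item (F1) There is an absolute constant $\alpha\in(0,1]$ such that, for every $r\ge1$, some orthogonal $r\times r$ matrix $Q_r$ satisfies $\|z\|_1+\|Q_rz\|_1\ge\alpha\sqrt r\,\|z\|$ for all $z\in\R^r$. This is Kashin's theorem \cite{Kashin}; see also \cite[Lecture 4]{Ball}.
\item (F2) Every orthogonal $r\times r$ matrix is a product of at most $2r$ layers on a path with $r$ points. Indeed, the Givens scheme of \cite{SK} annihilates the entry $(i,k)$, $i>k$, at step $r-i+2k-1\le 2r-3$ by rotating rows $i-1$ and $i$. A diagonal matrix of signs remains.
\end{itemize}
For $0\le j\le\ell$, partition $X$ into cubes of side $r=2^j$. For $a\in\{0,1\}^{d-1}$, let $G_{j,a}$ act on each cube as $Q_r^{a}$ if $d=2$, and as $Q_r^{a_1}\otimes Q_r^{a_2}$ if $d=3$. Put $\beta=\alpha^4/64$.

\begin{lemma}\label{lem:bases}
Let $z_a\in\R^X$, $a\in\{0,1\}^{d-1}$, be such that each $G_{j,a}z_a$ has at most $\beta2^{j(d-1)}$ nonzero entries. Then
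\[
\|z_0\|^2\le16\alpha^{-4}\sum_a\|z_a-z_0\|^2 .
\]
\end{lemma}
\begin{proof}
Both sides are sums over the cubes, so it suffices to work on one cube, which has $\nu=r^{d-1}$ points. We claim that every $z$ on this cube satisfies
\begin{equation}\label{eq:tensor}
\sum_a\|G_{j,a}z\|_1\ge\alpha^2\sqrt\nu\,\|z\| .
\end{equation}
For $d=2$ this follows from (F1). For $d=3$ we argue as in \cite{IS} and regard $z$ as an $r\times r$ matrix. Apply (F1) to the rows, then the triangle inequality in $\R^r$, then (F1) to the columns:
\begin{align*}
\sum_a\|G_{j,a}z\|_1
&\ge\alpha\sqrt r\sum_{a_1,i}\Big(\sum_k|(Q_r^{a_1}z)_{ik}|^2\Big)^{1/2}\\
&\ge\alpha\sqrt r\Big(\sum_k\Big(\sum_{a_1,i}|(Q_r^{a_1}z)_{ik}|\Big)^2\Big)^{1/2}
\ge\alpha^2r\|z\| .
\end{align*}

Outside the support of $G_{j,a}z_a$, the vector $G_{j,a}z_0$ equals $G_{j,a}(z_0-z_a)$. Therefore
\[
\|G_{j,a}z_0\|_1\le\sqrt{\beta\nu}\,\|z_0\|+\sqrt\nu\,\|z_a-z_0\| .
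\]
There are at most four values of $a$, and $4\sqrt\beta=\alpha^2/2$. So \eqref{eq:tensor} gives $\frac12\alpha^2\|z_0\|\le\sum_a\|z_a-z_0\|$. Squaring finishes the proof.
\end{proof}

\subsection{Mixing at all scales}
By (F2), applied in parallel along grid lines, $G_{j,a}$ is the product of a word of length at most $4\cdot2^j$. For each $a$ in turn, write down this word, then $2^j$ identity layers, then the inverse word. The result is a word $\Gamma_j$ with product $I$ and length between $2^j$ and $36\cdot2^j$. Each $G_{j,a}$ is the product of at least $2^j$ of its nonempty prefixes.

We insert these words into one another, sparsely enough that the total length stays $O(R)$. Set
\[
h_j=\min\{\ell+1,(\ell-j+1)^2\},\qquad g_j=432\cdot2^jh_j .
\]
Note that $h_\ell=1$ and $\sum_{j=0}^\ell1/h_j\le1+\pi^2/6<3$.

Start from the word $\Gamma_\ell$, which is the only piece of level $\ell$. Then do the following for $j=\ell-1,\dots,0$.
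\begin{enumerate}
\item Cut each piece of level $j+1$, say of current length $k$, into $\lceil k/g_j\rceil$ consecutive parts of length at most $g_j$.
\item Put a copy of $\Gamma_j$ in front of each part. The enlarged parts are the pieces of level $j$, and they are the children of the piece that was cut.
\end{enumerate}
Let $U_1,\dots,U_T$ be the final word and put $O_t=U_t\cdots U_1$. A piece of level $j$, with everything later inserted into its descendants, occupies an interval of $\{1,\dots,T\}$. We call it an \emph{interval of level $j$}. These intervals form nested partitions of $\{1,\dots,T\}$.

\begin{lemma}\label{lem:schedule}
Every interval $\cI$ of level $j$ satisfies $2^j\le|\cI|\le3g_j$. In particular, $R\le T\le C_1R$ with $C_1=1296$. Moreover, there is an orthogonal matrix $O_\cI$ such that, for each $a$, the equality $O_t=G_{j,a}O_\cI$ holds for at least $2^j$ times $t\in\cI$.
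\end{lemma}
\begin{proof}
Inserting a word with product $I$ does not change the prefix product at any existing letter. The piece corresponding to $\cI$ begins with a copy of $\Gamma_j$ when it is created. Taking $O_\cI$ to be the product of the letters before that copy proves the last assertion and the bound $|\cI|\ge2^j$.

For $i\le j$, let $m_i$ be the number of intervals of level $i$ in $\cI$. Then $m_j=1$ and $m_i\le m_{i+1}+|\cI|/g_i$, so $m_i\le1+|\cI|\sum_{k=i}^{j-1}1/g_k$. Counting the inserted letters gives
\[
|\cI|\le g_j+36\sum_{i=0}^j2^im_i
\le g_j+72\cdot2^j+72\,|\cI|\sum_{k=0}^{j-1}\frac{2^k}{g_k}
\le\frac76\,g_j+\frac12|\cI| .
\]
Hence $|\cI|\le3g_j$.
\end{proof}

\subsection{Sparse vectors and the kernel}
For a vector $x=(x_1,\dots,x_T)$ on the box $X\times\{1,\dots,T\}$, define
\begin{equation}\label{eq:energy}
\cE(x)=\sum_{t=2}^T\|x_t-U_tx_{t-1}\|^2=\sum_{t=2}^T\|y_t-y_{t-1}\|^2,\qquad y_t=O_t^\intercal x_t .
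\end{equation}
In the variables $y$, this is a sum of $R^{d-1}$ copies of Nesterov's chain with free ends. Thus $0\le\cE(x)\le4\|x\|^2$, and the kernel of $\cE$ has dimension $R^{d-1}$. The orthogonal projection $\Pi_0$ onto the kernel satisfies
\begin{equation}\label{eq:mean}
\|\Pi_0x\|^2=\frac1T\Big\|\sum_{t=1}^Ty_t\Big\|^2 .
\end{equation}
In the variables $x$, the matrix of $\cE$ has diagonal blocks $I$ or $2I$ and off-diagonal blocks $-U_t$ and $-U_t^\intercal$. It has at most five nonzeros per row and couples only points at $\ell^\infty$-distance at most one.

The next lemma is the central estimate.

\begin{lemma}\label{lem:key}
Suppose that $x$ has at most $s$ nonzero entries, where $s\le\beta R^d$. For every $0<\tau<3/d$,
\begin{equation}\label{eq:key}
\|\Pi_0x\|^2\lesssim R^2\,(s/R^d)^\tau\,\cE(x).
\end{equation}
For $\tau=3/d$ the same bound holds with an additional factor $\log^3(2R)$.
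\end{lemma}
\begin{proof}
For an interval $\cI$, let $s_\cI$ be the total number of nonzero entries of the $x_t$ with $t\in\cI$. Let $\cE_\cI$ be the part of the sum \eqref{eq:energy} with $t-1,t\in\cI$. Call an interval of level $j$ \emph{light} if $s_\cI\le\beta2^{jd}$.

We first estimate $y$ on a light interval $\cI$ of level $j$. By Lemma~\ref{lem:schedule} and averaging, for each $a$ there is $t_a\in\cI$ such that $O_{t_a}=G_{j,a}O_\cI$ and $x_{t_a}$ has at most $\beta2^{j(d-1)}$ nonzero entries. The vectors $z_a=O_\cI y_{t_a}$ satisfy $G_{j,a}z_a=x_{t_a}$, so Lemma~\ref{lem:bases} applies to them. Also $\|y_t-y_{t'}\|^2\le|\cI|\,\cE_\cI$ for all $t,t'\in\cI$. It follows that $\|y_{t_0}\|^2\lesssim|\cI|\,\cE_\cI$, and then the same bound holds for every $t\in\cI$. Thus
\begin{equation}\label{eq:light}
\Big\|\sum_{t\in\cI}y_t\Big\|\lesssim|\cI|^{3/2}\,\cE_\cI^{1/2}.
\end{equation}

Next we choose a partition into light intervals. The whole interval $\{1,\dots,T\}$ is light. Starting from it, replace an interval of positive level by its children whenever all of them are light, and continue as long as possible. On a light interval of level $0$ we have $x=0$, because $\beta<1$, and we discard such intervals. Every remaining interval, of level $j\ge1$, has a child that is not light. Hence it satisfies $s_\cI>\beta2^{(j-1)d}$. If $\nu_j$ denotes the number of remaining intervals of level $j$, then
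\begin{equation}\label{eq:counts}
\sum_j\nu_j2^{jd}\lesssim s,\qquad \nu_j\le T/2^j\lesssim2^{\ell-j}.
\end{equation}
Sum \eqref{eq:light} over these disjoint intervals. The Cauchy--Schwarz inequality, \eqref{eq:mean} and Lemma~\ref{lem:schedule} give
\begin{equation}\label{eq:sum}
\|\Pi_0x\|^2\lesssim\frac{\cE(x)}{R}\sum_j\nu_j2^{3j}h_j^3 .
\end{equation}

By \eqref{eq:counts}, we have $\nu_j\lesssim(s2^{-jd})^\tau\,2^{(\ell-j)(1-\tau)_+}$. Here we use $\nu_j=\nu_j^\tau\nu_j^{1-\tau}$ when $\tau<1$, and $\nu_j\le\nu_j^\tau$ when $\tau\ge1$. Put $\eta=3-d\tau-(1-\tau)_+$, which is positive for $d\in\{2,3\}$ and $\tau<3/d$. Then
\[
\sum_j\nu_j2^{3j}h_j^3\lesssim R^3(s/R^d)^\tau\sum_{j\le\ell}2^{-\eta(\ell-j)}(\ell-j+1)^6\lesssim R^3(s/R^d)^\tau,
\]
and \eqref{eq:key} follows from \eqref{eq:sum}. For $\tau=3/d\ge1$ we use instead
\[
\sum_j\nu_j2^{3j}h_j^3\le(\ell+1)^3\Big(\sum_j\nu_j2^{jd}\Big)^{3/d}\lesssim\log^3(2R)\,s^{3/d}.\qedhere
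\]
\end{proof}

\subsection{The hard matrix}
For $1\le K\le\kappa$, set
\begin{equation}\label{eq:rho}
\rho=\min\big\{n,\sqrt{\kappa/K}\big\}.
\end{equation}
We now tile the grid with boxes whose sides are comparable to $\rho$.

\begin{lemma}\label{lem:matrix}
There are a matrix $A\in\cA(n,\kappa)$ with at most five nonzeros per row and a subspace $\cZ$ with $\dim\cZ\gtrsim N/\rho$ that have the following property. Let $\Pi$ be the $A$-orthogonal projection onto $\cZ$, and for a nonzero subspace $\cU$ put
\[
\lambda(\cU)=\max_{0\ne v\in\cU}\|\Pi v\|_A^2/\|v\|_A^2 .
\]
Then, for every $\cU$ and every $0<\tau<3/d$,
\begin{equation}\label{eq:angle}
\min\{1,K\lambda(\cU)\}\lesssim\big(s(\cU)/\rho^d\big)^\tau .
\end{equation}
For $\tau=3/d$ the same bound holds with an additional factor $\log^3(2\rho)$.
\end{lemma}
\begin{proof}
If $\rho<C_1$, take $A=I$ and $\cZ=\R^\Omega$. The claim holds because $s(\cU)\ge1$.

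Otherwise let $R$ be the largest power of two with $C_1R\le\rho$. Since $R\le T\le n$, the grid contains at least $2^{-d}N/(R^{d-1}T)$ disjoint copies of the box. Let $\cE_\Omega$ be the sum of the forms \eqref{eq:energy} over these copies, and define $A$ by
\[
(Ax,x)=\kappa^{-1}\|x\|^2+\tfrac14(1-\kappa^{-1})\,\cE_\Omega(x).
\]
Then $A\in\cA(n,\kappa)$. Since $\kappa\ge\rho^2\ge2$, we have $\cE_\Omega(x)\le8\|x\|_A^2$. Let $\cZ$ be the direct sum of the kernels in the boxes. Its dimension is at least $2^{-d}N/T\ge2^{-d}N/\rho$. As $A=\kappa^{-1}I$ on $\cZ$, the projection $\Pi$ is also the Euclidean one.

If $s(\cU)>\beta R^d$, the right side of \eqref{eq:angle} is bounded below and there is nothing to prove. Otherwise, apply Lemma~\ref{lem:key} with $s=s(\cU)$ to the restriction of $v\in\cU$ to each box, and sum over the boxes. Since $K/\kappa\le R^{-2}$,
\[
K\|\Pi v\|_A^2\le R^{-2}\|\Pi v\|^2\lesssim\big(s(\cU)/R^d\big)^\tau\|v\|_A^2,
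\]
with the additional logarithmic factor when $\tau=3/d$. Finally, $R>\rho/(2C_1)$.
\end{proof}

\begin{remark}
Like Nesterov's function, this example is hard for a class of methods and easy for a direct solver. In each box, $A$ has a block bidiagonal Cholesky factor whose blocks are multiples of $I$ and $U_t$. So \eqref{eq:min} can be solved in $O(N)$ operations.
\end{remark}

\section{Complexity Analysis}\label{sec:analysis}
We now turn Lemma~\ref{lem:matrix} into a lower bound on the cost of an epoch and show that the bound is attained. We then bound the progress of the iteration itself. Let
\[
\Lambda=\log^3(2\rho)\ \text{ if }(d,p)=(3,\infty),\qquad \Lambda=1\ \text{ otherwise}.
\]
For the matrix of Lemma~\ref{lem:matrix} and any decomposition, write $\lambda_i=\lambda(\cV_i)$. Taking $\tau=1-1/p$ in \eqref{eq:angle} and using \eqref{eq:young}, we obtain
\begin{equation}\label{eq:price}
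n_i\min\{1,K\lambda_i\}\lesssim\Lambda\,\rho^{-1-\sigma}c_i .
\end{equation}

\subsection{Cost of a stable decomposition}
The following lemma counts how much of $\cZ$ each subspace can account for.

\begin{lemma}\label{lem:count}
If $t_i\ge0$ and $\sum_it_iP_i\succeq_AI$, then $\sum_in_i\min\{1,t_i\lambda_i\}\ge\dim\cZ$.
\end{lemma}
\begin{proof}
Let $H=\{i:t_i\lambda_i\ge1\}$. Let $\cZ'$ consist of the vectors of $\cZ$ that are $A$-orthogonal to $\cV_i$ for all $i\in H$, and let $\Pi'$ be the $A$-orthogonal projection onto $\cZ'$. For an $A$-orthonormal basis $(v_{ik})_k$ of $\cV_i$, we have $\tr(\Pi'P_i)=\sum_k\|\Pi'v_{ik}\|_A^2$. This is zero for $i\in H$ and at most $n_i\lambda_i$ for every $i$. Hence
\[
\dim\cZ-\sum_{i\in H}n_i\le\tr\Pi'\le\sum_it_i\tr(\Pi'P_i)\le\sum_{i\notin H}n_it_i\lambda_i .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:lower}
Let $d\in\{2,3\}$, $d/(d-1)<p\le\infty$ and $1\le K\le\kappa$, and let $\rho$ be given by \eqref{eq:rho}. For the matrix $A\in\cA(n,\kappa)$ of Lemma~\ref{lem:matrix}, every decomposition with $C_A\le K$ satisfies
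\[
W\gtrsim N\rho^\sigma/\Lambda .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:lions}, Lemma~\ref{lem:count} applies with $t_i=K$. Together with \eqref{eq:price}, it gives $N/\rho\lesssim\Lambda\rho^{-1-\sigma}W$.
\end{proof}

\subsection{A matching decomposition}
Overlapping cubes, each split by nested dissection, attain this bound for every matrix in the class.

\begin{theorem}\label{thm:upper}
With the same parameters, every $A\in\cA(n,\kappa)$ has a decomposition with $C_A\le K$ and $W\lesssim N\rho^\sigma$. For $p=\infty$ its subspaces are one-dimensional.
\end{theorem}
\begin{proof}
Put $r=\lceil\rho\rceil\le n$. For a cube $D\subset\mathbb Z^d$, let $\cU_D$ be the space of vectors supported in $D\cap\Omega$.

Suppose first that $\rho<n$, so that $\kappa/r^2\le K$. Let $\chi(t)=\cos(\pi t/2)$ for $|t|\le1$ and $\chi(t)=0$ otherwise. For $k\in\mathbb Z^d$ put $\chi_k(u)=\prod_{a=1}^d\chi(u_a/r-k_a)$. Then $\sum_k\chi_k^2=1$, which gives the discrete form of the IMS localization formula \cite{Simon}:
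\[
\sum_k\|\chi_kv\|_A^2=\|v\|_A^2-\frac12\sum_{u,u'}A_{uu'}v_uv_{u'}\sum_k\big(\chi_k(u)-\chi_k(u')\big)^2 .
\]
The innermost sum is $O(r^{-2})$ for neighboring points, and $|A_{uu'}|\le1$. Therefore
\begin{equation}\label{eq:ims}
\sum_k\|\chi_kv\|_A^2\le\|v\|_A^2+O(r^{-2})\|v\|^2\lesssim K\|v\|_A^2 .
\end{equation}
We use the splitting $v=\sum_k\chi_k^2v$. Applying the first inequality in \eqref{eq:ims} to $\chi_kv$ and keeping one term gives $\|\chi_k^2v\|_A^2\le\|\chi_kv\|_A^2+O(r^{-2})\|\chi_kv\|^2$. Summing over $k$ yields $\sum_k\|\chi_k^2v\|_A^2\lesssim K\|v\|_A^2$.

Thus $O(N/r^d)$ spaces $\cU_D$ satisfy (SD) with constant $O(K)$, where each $D$ has side $2^h-1$ and $2r\le2^h<4r$. If $\rho=n$, one such cube contains $\Omega$ and the same statement is trivial.

We now split each of these spaces $A$-orthogonally, which preserves the stability bound. Removing the $d$ middle hyperplanes from a cube $D$ of side $2^j-1$ leaves $2^d$ cubes of side $2^{j-1}-1$. Their spaces are mutually $A$-orthogonal, since $A$ does not couple them. The $A$-orthogonal complement of their sum in $\cU_D$ has dimension at most $d\,2^{j(d-1)}$. Divide this complement into $A$-orthogonal subspaces of dimension at most $\lfloor2^{jd/p}\rfloor$. At most $1+2d\,2^{j\sigma}$ subspaces are needed, and each costs at most $2\cdot2^{jd}$. Then repeat on the smaller cubes. The cost for one initial cube is at most
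\begin{equation}\label{eq:nd}
\sum_{j=1}^h2^{(h-j)d}\,(1+2d\,2^{j\sigma})\,2\cdot2^{jd}\lesssim r^{d+\sigma}.
\end{equation}
Hence $W\lesssim N\rho^\sigma$ and $C_A\lesssim K$. Listing every subspace $M$ times divides $C_A$ by $M$, so a constant $M$ gives $C_A\le K$.
\end{proof}

\begin{remark}\label{rem:smallp}
For $1\le p\le d/(d-1)$, the sum in \eqref{eq:nd} is $O(r^dh)$ and $W=O(N\log2\rho)$. So $p>d/(d-1)$ is exactly the range in which a polynomial loss occurs.
\end{remark}

\subsection{Independent sampling}
In this subsection and the next we take $K=1$, so that $\rho=\min\{n,\sqrt\kappa\}$. By Theorem~\ref{thm:upper} and \eqref{eq:chw}, every $A\in\cA(n,\kappa)$ has a decomposition for which RFASD reduces the expected gap by a factor $\epsilon\le1/2$ at expected cost $O(N\rho^\sigma|\log\epsilon|)$. The next theorem shows that a sharper analysis or a better sampling rule cannot improve this rate by more than $O(\Lambda)$.

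\begin{theorem}\label{thm:iid}
Let $A$ be the matrix of Lemma~\ref{lem:matrix} with $K=1$. Take any decomposition, any probabilities $\pi_i$ and any local solvers satisfying \textup{(D)}. Let $\bar c=\sum_i\pi_ic_i$ be the expected cost of a step. There is $x^0\ne x^*$ such that the iterates \eqref{eq:rfasd} satisfy, for all $k\ge1$,
\[
\mathbb Ef(x^k)-f(x^*)\ge\Big(1-\frac{C\Lambda\,\bar c}{N\rho^\sigma}\Big)_+^{2k}\big(f(x^0)-f(x^*)\big),
\]
where $C$ depends only on $d$ and $p$. In particular, halving the expected gap from $x^0$ requires $k\bar c\gtrsim N\rho^\sigma/\Lambda$.
\end{theorem}
\begin{proof}
Let $\mu\ge0$ be the least eigenvalue of $\sum_i\pi_iB_iA$, and let $x^0-x^*$ be a corresponding eigenvector. By independence, $\mathbb E(x^k-x^*)=(1-\mu)^k(x^0-x^*)$. Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\mathbb Ef(x^k)-f(x^*)\ge(1-\mu)^{2k}\big(f(x^0)-f(x^*)\big).
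\end{equation}
If $\mu>0$, then by \eqref{eq:local} the weights $t_i=2\pi_i/\mu$ satisfy the hypothesis of Lemma~\ref{lem:count}. Since $\lambda_i\le1$, that lemma and \eqref{eq:price} yield
\[
N/\rho\lesssim\sum_it_in_i\lambda_i\lesssim\Lambda\rho^{-1-\sigma}\,\bar c/\mu .
\]
Thus $\mu\le C\Lambda\bar c/(N\rho^\sigma)$, which proves the first assertion. The second follows because $(1-\mu)^{2k}\ge1-2k\mu$, so halving the gap requires $k\mu\ge1/4$.
\end{proof}

\subsection{Arbitrary orders}
In the experiments of \cite{CHW}, permuted and cyclic orders are faster than independent sampling. The next bound covers both, as well as greedy rules and rules that know $x^*$. We assume only the following.
\begin{itemize}
\item (D$_\theta$) The step $u_k=x^{k+1}-x^k$ lies in $\cV_{i_k}$, and $f(x^k)-f(x^{k+1})\ge\frac\theta2\|u_k\|_A^2$, where $\theta>0$.
\end{itemize}
Exact corrections satisfy this with $\theta=1$. Corrections relaxed by a factor $\omega\in(0,2)$ satisfy it with $\theta=(2-\omega)/\omega$.

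\begin{theorem}\label{thm:order}
Let $A$ be the matrix of Lemma~\ref{lem:matrix} with $K=1$. For every decomposition into $J$ subspaces there is $x^0\ne x^*$ with the following property. Every sequence satisfying \textup{(D$_\theta$)} and $\|x^m-x^*\|_A\le\frac12\|x^0-x^*\|_A$ has total cost
\[
\sum_{k=0}^{m-1}c_{i_k}\gtrsim\frac{\theta N\rho^\sigma}{\Lambda\log(2J)} .
\]
\end{theorem}
\begin{proof}
Let $Z=\dim\cZ$. Let $e$ be the sum of the vectors of an $A$-orthonormal basis of $\cZ$, taken with independent random signs, so that $\|e\|_A^2=Z$. If $\lambda_i=0$, then $P_ie=0$. Otherwise, for $v\in\cV_i$ with $\|v\|_A=1$, the variable $\xi=(e,v)_A$ is a Rademacher sum of variance at most $\lambda_i$. It therefore satisfies the standard bound $\mathbb E\exp(\xi^2/4\lambda_i)\le\sqrt2$. Averaging over an $A$-orthonormal basis of $\cV_i$ and using convexity, we get
\[
\mathbb E\exp\big(\|P_ie\|_A^2/(4n_i\lambda_i)\big)\le\sqrt2 .
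\]
Summing over $i$ shows that some choice of signs satisfies $\|P_ie\|_A^2\le4n_i\lambda_i\ln(2J)$ for all $i$. Fix this $e$ and set $x^0=x^*-e$.

The assumption on $x^m$ gives $(e,x^m-x^0)_A\ge Z/2$, and (D$_\theta$) gives $\sum_k\|u_k\|_A^2\le Z/\theta$. Hence
\[
\frac{Z^2}4\le\Big(\sum_k(P_{i_k}e,u_k)_A\Big)^2\le\frac Z\theta\sum_k\|P_{i_k}e\|_A^2
\lesssim\frac Z\theta\,\log(2J)\,\Lambda\rho^{-1-\sigma}\sum_kc_{i_k},
\]
where the last step uses \eqref{eq:price}. Since $Z\gtrsim N/\rho$, the theorem follows.
\end{proof}

\subsection{Complexity}
Table~\ref{tab:cost} collects the consequences of Theorems~\ref{thm:upper} and~\ref{thm:iid} and Remark~\ref{rem:smallp}, together with the classical bounds for RCD and conjugate gradients (CG).

\begin{table}[ht]
\centering
\caption{Worst-case cost over $\cA(n,\kappa)$, $2\le\kappa\le n^2$, of halving the expected optimality gap. RFASD uses the best decomposition and sampling for each matrix.}\label{tab:cost}
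\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcc@{}}
\toprule
&$d=2$&$d=3$\\
\midrule
RCD&$O(N\kappa)$&$O(N\kappa)$\\
CG without preconditioner&$O(N\kappa^{1/2})$&$O(N\kappa^{1/2})$\\
RFASD, $p=2$&$O(N\log\kappa)$&$\Theta(N\kappa^{1/4})$\\
RFASD, $p=3$&$\Theta(N\kappa^{1/6})$&$\Theta(N\kappa^{1/2})$\\
RFASD, $p=\infty$ or all $n_i=1$&$\Theta(N\kappa^{1/2})$&between $N\kappa/\log^3\kappa$ and $N\kappa$\\
\bottomrule
\end{tabular}
\end{table}

One might object to paying for the support at every step. A polynomial loss remains if the supports are paid for only once and each step is charged just $n_i^p$, as in \cite{CHW}.

\begin{corollary}\label{cor:once}
In the setting of Theorem~\ref{thm:iid}, let $p<\infty$ and $q=\min\{1+\sigma,3d/(d+3)\}$. If $k$ steps halve the expected gap from every initial point, then
\[
W+k\sum_i\pi_in_i^p\gtrsim N\rho^{q-1}/\log^q(2\rho).
\]
\end{corollary}
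\begin{proof}
By \eqref{eq:jensen} we have $k\mu\ge1/4$, so Lemma~\ref{lem:count} applies with $t_i=8k\pi_i$. Put $M_i=s_i+(1+t_i)n_i^p$. The choice of $q$ ensures that $\max\{1/p,q/3\}+q/d\le1$, and therefore $n_it_i^{q/3}s_i^{q/d}\le M_i$. Lemma~\ref{lem:matrix} with $\tau=3/d$ now gives
\[
N/\rho\lesssim\sum_in_i(t_i\lambda_i)^{q/3}\lesssim\log^q(2\rho)\,\rho^{-q}\sum_iM_i .\qedhere
\]
\end{proof}

Finally, a decomposition can be used as an additive preconditioner $B$ for CG or an accelerated gradient method. If $K_B$ is the ratio of the extreme eigenvalues of $BA$, the usual cost estimate is $W\sqrt{K_B}$. The next result bounds this estimate from below. It does not exclude faster convergence of CG due to clustered eigenvalues.

\begin{corollary}\label{cor:pcg}
Let $\kappa\ge2$ and $n\ge\lceil\sqrt\kappa\rceil\log(2\kappa)$. There is $A\in\cA(n,\kappa)$ with the following property. For every decomposition and every positive definite $B=\sum_iB_i$, where $B_i$ is symmetric positive semidefinite with range in $\cV_i$,
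\[
W\sqrt{K_B}\gtrsim N\kappa^{\min\{\sigma,1\}/2}/\log\kappa .
\]
\end{corollary}
\begin{proof}
Pack the grid with cubes of side $\lceil\sqrt\kappa\rceil$, and share them as equally as possible among the powers of two $K\in[1,\kappa]$. On each cube use the matrix of Lemma~\ref{lem:matrix} for its value of $K$. Use the identity on the remaining points.

For a given $K$, let $\cZ$ be the sum of the subspaces from the corresponding cubes. Then $\dim\cZ\gtrsim N/(\rho\log\kappa)$ with $\rho=\sqrt{\kappa/K}$. The bound \eqref{eq:angle} still holds, because $\lambda(\cU)$ is at most the largest of its values for the restrictions of $\cU$ to these cubes.

Scale $B$ so that the largest eigenvalue of $BA$ is one. Then $B_iA\preceq_AP_i$, so $K_B\sum_iP_i\succeq_AI$. Put $\sigma'=\min\{\sigma,1\}$. If $K_B\le\kappa/2$, choose a power of two $K\in[K_B,2K_B)$. Apply Lemma~\ref{lem:count} with $t_i=K$, then \eqref{eq:angle} with $\tau=(1+\sigma')/d<3/d$, and then \eqref{eq:young}. This gives
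\[
W\gtrsim N(\kappa/K_B)^{\sigma'/2}/\log\kappa .
\]
If $K_B>\kappa/2$, the same inequality follows from $W\ge N$. Multiplying by $\sqrt{K_B}\ge K_B^{\sigma'/2}$ completes the proof.
\end{proof}

When $\sigma\ge1$, no additive preconditioner improves the estimate $N\sqrt\kappa$ of unpreconditioned CG on this matrix by more than $O(\log\kappa)$ in our cost model. This includes one-dimensional subspaces for $d=2,3$ and cubic local solves for $d=3$.

\section{Conclusions and Future Work}\label{sec:concl}
The nearly linear cost of RFASD on Nesterov's function does not extend to general quadratic problems on two- and three-dimensional grids, once supports are charged and $p>d/(d-1)$. Local rotations of the same function produce a worst case for the method. In this model, overlapping cubes split by nested dissection are worst-case optimal up to a constant, apart from a logarithmic gap when $(d,p)=(3,\infty)$.

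We do not know whether some logarithmic gain over RCD is always possible in that case, nor whether the exponent in Corollary~\ref{cor:once} is sharp. It also remains to find the exponent for all $p$ in dimensions $d\ge4$, where the summation in Lemma~\ref{lem:key} no longer covers every $\tau<3/d$.

\end{document}
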